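# Merge-and-Split Segmentation of Noisy Subspace Data: Sharp Conditions for Optimality from Any Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract**—A region-based radio map can be learned without location labels by cutting a measurement sequence into $K$ segments and fitting a subspace model to each. Xing and Chen showed that a merge-and-split search finds the true segments when the cost is replaced by its expectation, all subspaces have dimension zero, and all noise variances agree. This paper analyzes the search on the observed likelihood, with general subspace dimensions and unequal noise variances. Let $N$ be the number of samples, $\Delta$ the shortest region length, and $\kappa$ the smallest change between consecutive regions. For fixed dimension and conditioning, every fixed point locates the boundaries at the minimax rate once $\kappa^2\Delta^2\gtrsim N\log N$, and spurious fixed points can occur below this order. We then let a split insert both endpoints of an interval. This weakens the requirement to the information-theoretic order $\kappa^2\Delta\gtrsim\log N$. For bounded features, the modified search stops after $O(K\log N)$ iterations of $O(N)$ segment fits, from any initialization.

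**Index Terms**—Radio map, subspace clustering, segmentation, change points, local search.

## I. Introduction

Fingerprint localization relies on received signal strength (RSS) measurements whose locations are expensive to record. Xing and Chen [1] avoid this expense by letting a device pass once through each of $K$ regions and modeling the RSS vectors of a region by a noisy affine subspace. Map construction then becomes maximum-likelihood segmentation. Their algorithm repeatedly merges two adjacent segments and splits one segment.

Theorem 1 of [1] states that this search ends at the true boundaries. It concerns the expected cost, zero-dimensional subspaces, and a common noise variance, and its proof uses linear independence of the region means. For noisy data and higher-dimensional subspaces, the evidence in [1] is experimental. The follow-up work [2] turns to hidden Markov models.

Other work on segmentation falls into two groups. The first group studies *global optimizers and dedicated estimators*. Dynamic programming finds the best segmentation from $O(N^2)$ segment fits [3]. For changes in a scalar mean, the threshold $\kappa^2\Delta\asymp\log N$ and the localization rate $1/\kappa^2$ are known [4], [5]. Changes in covariance are treated in [6], [7], and fast procedures in [8], [9]. These guarantees do not extend to arbitrary local optima of the likelihood.

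The second group studies *iterative methods*. Removing a boundary and reinserting it at the best position is the global iterative replacement heuristic of [10], and related searches are used for histograms [11]. Greedy Gaussian segmentation [12] is guaranteed to reach a local optimum, but no bound on its error or its number of passes is given. The refinement in [13] has statistical guarantees, provided that an initial boundary lies near each true one. Swap analyses for $k$-median and $k$-means [14], [15] bound the cost up to a constant factor, which does not locate boundaries in noise.

Two questions therefore remain.

- **When are all fixed points of merge-and-split accurate on noisy data?** Noise creates local optima, and the set of subspace covariances is not convex.
- **Can a local search succeed under the same condition as the global optimizer?** Its neighborhood must also be small enough to search quickly.

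This paper answers both questions. The contributions are as follows.

- We prove that every fixed point of merge-and-split is accurate under the general subspace model, given a signal condition whose order in $N$, $\Delta$, and $\kappa$ is sharp. For the expected cost, exact recovery needs only that consecutive regions have different distributions.
- We give a neighborhood, searchable with $O(N)$ segment fits, whose local optima are all accurate down to the information-theoretic order.
- We bound the number of iterations of the resulting search from any starting point.

The optimal rates themselves are known. To our knowledge, it is new that *every local optimum* attains them.

Section II gives the model, and Section III controls the segment costs. Section IV contains the algorithms and the main theorem. Section V shows sharpness, and Section VI concludes. Proofs are in the appendices.

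## II. System Model

### A. Signal Subspace Model

Intervals $(a,b]$ are sets of integers. The unknown boundaries $0=t_0<t_1<\dots<t_K=N$ define the regions $T_k=(t_{k-1},t_k]$, and $K\ge2$ is known. As in [1], the samples $\mathbf x_i\in\mathbb R^D$ are independent, with

$$
\mathbf x_i\sim\mathcal N(\boldsymbol\mu_k,\mathbf C_k),\qquad \mathbf C_k=\mathbf U_k\boldsymbol\Sigma_k\mathbf U_k^{\mathrm T}+s_k^2\mathbf I,\qquad i\in T_k. \tag{1}
$$

The first term of $\mathbf C_k$ is positive semidefinite of rank $d_k$. We assume known bounds on the ranks and eigenvalues: $d_k\le d<D$ and, after rescaling, $\mathbf I\preceq\mathbf C_k\preceq B\mathbf I$.

Let $\mathcal M$ be the compact set of symmetric matrices with eigenvalues in $[1,B]$ whose smallest eigenvalue has multiplicity at least $D-d$. The *feature* $\theta_k=(\boldsymbol\mu_k,\mathbf C_k)$ lies in $\Theta=\mathbb R^D\times\mathcal M$. We use the metric

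$$
\rho^2\big((\boldsymbol\mu,\mathbf C),(\boldsymbol\mu',\mathbf C')\big)=\|\boldsymbol\mu-\boldsymbol\mu'\|^2+\|\mathbf C-\mathbf C'\|_F^2 .
$$

For $1\le k<K$, put $\kappa_k=\rho(\theta_k,\theta_{k+1})$ and $\Delta_k=\min\{|T_k|,|T_{k+1}|\}$. Let $\kappa=\min_k\kappa_k>0$ and $\Delta=\min_k\Delta_k$. Consecutive regions may share their mean, and nonconsecutive regions may be identical.

The constants $c,c_0,c_1,\dots$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $B$.

### B. Segmentation Cost

For $\phi=(\boldsymbol\nu,\mathbf C)\in\Theta$, define the scaled negative log-likelihood

$$
\ell_i(\phi)=4B^2\big[\log\det\mathbf C+(\mathbf x_i-\boldsymbol\nu)^{\mathrm T}\mathbf C^{-1}(\mathbf x_i-\boldsymbol\nu)\big].
$$

Write $\theta(i)=\theta_k$ for $i\in T_k$. The *loss* and the *error* of $\phi$ on a set $I$ are

$$
L(I,\phi)=\sum_{i\in I}\big[\ell_i(\phi)-\ell_i(\theta(i))\big],\qquad e(I,\phi)=\sum_{i\in I}\rho^2(\theta(i),\phi). \tag{2}
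$$

A segmentation $\boldsymbol\tau$ has boundaries $0=\tau_0<\dots<\tau_K=N$, segments $S_k=(\tau_{k-1},\tau_k]$, and cost

$$
F(\boldsymbol\tau)=\sum_k\min_{\phi\in\Theta}L(S_k,\phi). \tag{3}
$$

The subtracted terms in (2) contribute a constant, so differences of $F$ are computable from the data. We also use (3) for other numbers of segments. Adding a boundary never increases $F$.

The *proxy cost* is obtained by replacing $\ell_i$ with $\mathbb E\ell_i$. For $d=0$ and $B=1$, it equals the expected cost of [1] with the rectangular window, up to a positive factor and an additive constant.

## III. Subspace Feature Extraction and Noise Control

### A. Fitting a Segment

The minimizer in (3) is the probabilistic PCA solution [16] with clipped eigenvalues. Take the sample mean and the eigenvectors of the sample covariance. Keep the $d$ largest eigenvalues, replace the others by their average, and clip all of them to $[1,B]$.

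Indeed, von Neumann's trace inequality fixes the eigenvectors, each function $a\mapsto\log a+\sigma/a$ is unimodal, and clipping preserves order. Given cumulative sums of $\mathbf x_i$ and $\mathbf x_i\mathbf x_i^{\mathrm T}$, a fit needs one eigendecomposition, which we count as $O(D^3)$ operations.

### B. A Two-Sided Bound on the Loss

An interval is *pure* if it lies in one region. For a pure $I\subseteq T_k$, set

$$
\mathbf z_i=\mathbf x_i-\boldsymbol\mu_k,\qquad \mathbf Z_I=\sum_{i\in I}\mathbf z_i,\qquad \mathbf Q_I=\sum_{i\in I}(\mathbf z_i\mathbf z_i^{\mathrm T}-\mathbf C_k).
$$

With $\mathbf m=\boldsymbol\mu_k-\boldsymbol\nu$, expanding the quadratic form gives

$$
\frac{L(I,\phi)}{4B^2}=|I|\big[G_k(\mathbf C)+\mathbf m^{\mathrm T}\mathbf C^{-1}\mathbf m\big]+2\mathbf m^{\mathrm T}\mathbf C^{-1}\mathbf Z_I+\langle\mathbf C^{-1}-\mathbf C_k^{-1},\mathbf Q_I\rangle, \tag{4}
$$

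where $G_k(\mathbf C)=\operatorname{tr}(\mathbf C^{-1}\mathbf C_k)-\log\det(\mathbf C^{-1}\mathbf C_k)-D$.

The function $G_k$ is a Bregman divergence of $-\log\det$, whose Hessian has eigenvalues in $[B^{-2},1]$ on $\{\mathbf I\preceq\mathbf X\preceq B\mathbf I\}$. Hence

$$
2\rho^2(\theta_k,\phi)\le4B^2\big[G_k(\mathbf C)+\mathbf m^{\mathrm T}\mathbf C^{-1}\mathbf m\big]\le4B^2\rho^2(\theta_k,\phi). \tag{5}
$$

Let $\mathcal H=\{\mathbf C^{-1}-\mathbf C'^{-1}:\mathbf C,\mathbf C'\in\mathcal M\}$. Each such difference $\mathbf H$ satisfies $\|\mathbf H\|_{\mathrm{op}}\le1$ and $\|\mathbf H\|_F\le\|\mathbf C-\mathbf C'\|_F$.

**Lemma 1 (Noise Bound).** *Let $I_1\subset I_2\subset\cdots$ be fixed pure intervals with $|I_n|=n$. Fix $w,\xi>0$ and put $Y=(d+1)(D+\xi)$. With probability at least $1-\exp(-\xi)$, for all $n$, $\mathbf v\in\mathbb R^D$, and $\mathbf H\in\mathcal H$,*

$$
|\mathbf v^{\mathrm T}\mathbf Z_{I_n}|+|\langle\mathbf H,\mathbf Q_{I_n}\rangle|\lesssim(\|\mathbf v\|+\|\mathbf H\|_F)(nw+Y/w)+Y. \tag{6}
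$$

*Proof.* See Appendix A. ∎

Fix $\delta\in(0,1)$, and put $\Lambda=(d+1)\big(D+\log(N/\delta)\big)$ and $A=5B^2$.

**Proposition 1 (Two-Sided Bound).** *There are a number $\lambda\lesssim\Lambda$ and an event $\mathcal E$ of probability at least $1-\delta$ on which, for all pure $I$ and all $\mathbf v\in\mathbb R^D$, $\mathbf H\in\mathcal H$, $\phi\in\Theta$,*

$$
|\mathbf v^{\mathrm T}\mathbf Z_I|+|\langle\mathbf H,\mathbf Q_I\rangle|\le(\|\mathbf v\|+\|\mathbf H\|_F)\sqrt{|I|\lambda}+\lambda, \tag{7}
$$

$$
e(I,\phi)-\lambda\le L(I,\phi)\le A\,e(I,\phi)+\lambda. \tag{8}
$$

*Proof.* See Appendix A. ∎

If an interval meets $j$ regions, (8) holds for it with $j\lambda$ in place of $\lambda$. For the proxy cost, (4), (7), and (8) hold with $\mathbf Z_I=\mathbf 0$, $\mathbf Q_I=\mathbf 0$, and $\lambda=0$. Lemmas 2–3 and Propositions 2–3 below are deterministic consequences of these relations. They hold on $\mathcal E$ and for the proxy.

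## IV. Clustering via Merge-and-Split

### A. The Algorithm

A *single move* deletes one interior boundary and inserts one anywhere. This is the merge-and-split step of [1].

For the larger move, let $p=\lceil12A\rceil$ and

$$
\mathcal G=\big\{(j2^l,\min\{j'2^l,N\}]:\ 1\le2^l\le N,\ 0\le j2^l<N,\ j<j'\le j+2p+2\big\},
$$

where $j,j',l$ are integers. This family has $O(N)$ members and contains all intervals of length one. Multiscale families of this kind come from scan statistics [17] and seeded binary segmentation [8].

An *interval move* inserts the endpoints of one member of $\mathcal G$, and then deletes boundaries until $K$ segments remain. At most two deletions are needed. Every single move is an interval move.

> **Algorithm 1: Merge-and-split with tolerance $\eta\ge0$**
>
> Choose a type of move and any initial $\boldsymbol\tau$.
>
> 1. Find $\boldsymbol\tau'$ minimizing $F$ among the segmentations one move away from $\boldsymbol\tau$.
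> 2. If $F(\boldsymbol\tau')<F(\boldsymbol\tau)-\eta$, set $\boldsymbol\tau=\boldsymbol\tau'$ and return to Step 1. Otherwise output $\boldsymbol\tau$.

Call $\boldsymbol\tau$ *$\eta$-stable* if no move of the chosen type lowers $F$ by more than $\eta$. There are finitely many segmentations, so the algorithm ends at an $\eta$-stable one.

*Remark 1.* We compare candidates by the full objective. The pseudocode of [1] omits the two end terms of the decomposition in [1, Proposition 1], and we retain them. The smooth window of [1] tends to the rectangular window as its parameter $\beta\to0$. Hence, for given data and any $\eta>0$, a local optimum of the smoothed objective is $\eta$-stable when $\beta$ is small enough.

### B. Propagation along the Sequence

As in the swap analyses [14], [15], we test a local optimum against moves built from the true solution. Here the tests are chained from one end of the sequence to the other.

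A *labeled segmentation* $f$ consists of boundaries $0=\tau_0<\dots<\tau_n=N$ and labels $\phi_1,\dots,\phi_n\in\Theta$. Its loss is $L(f)=\sum_kL(S_k,\phi_k)$. It is *$\eta$-rigid* if its loss cannot be lowered by more than $\eta$ through changing labels and moving at most one interior boundary to a position strictly between its neighbors.

Fix $h\ge\eta+\lambda$ and put $c_0=644A^3$. We use three notions.

- A segment $S_k$ is *light* if $e(S_k,\phi_k)\le4h$.
- A *cheap merge* deletes one boundary and gives its two segments a common label. It may change the label only of a light segment, and it raises the loss by at most $c_0h$.
- An index $k\le\min\{n,K\}$ is *settled* if $\tau_k\ge t_k$, or if the overhang $O_k=(\tau_k,t_k]$ satisfies all of the following:
  - (a) $t_{k-1}<\tau_k<t_k<\tau_{k+1}$;
  - (b) $S_k$ is light, meets at most two regions, and has $e(S_k,\theta_k)\le8h$;
  - (c) $A\,e(O_k,\phi_k)\le h$ and $e(O_k,\phi_{k+1})\le3h$.

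**Lemma 2 (Propagation).** *Let $f$ be $\eta$-rigid and $1\le k\le\min\{n,K\}$. Suppose that $k-1$ is settled and $\tau_k\le t_k$. Then either a cheap merge deletes $\tau_{k-1}$ or $\tau_k$, or else $k$ is settled and (b) holds.*

*Proof.* See Appendix B. ∎

Index $0$ is settled, so induction gives, for each $k\le\min\{n,K\}$:

$$
k\text{ is settled, or a cheap merge deletes one of }\tau_1,\dots,\tau_k. \tag{9}
$$

The constants in (b) and (c) are the same at every step. Errors therefore do not accumulate with the number of regions.

### C. Properties of Stable Segmentations

Let $\phi_m$ be the fitted label of $S_m$. A *piece* is a nonempty intersection $S_m\cap T_q$. We aim for the bound

$$
e(S_m\cap T_q,\phi_m)\le c_1(\eta+\lambda)\quad\text{for all }m,q,\qquad c_1=6c_0^2. \tag{10}
$$

**Proposition 2 (Interval Moves).** *Every segmentation that is $\eta$-stable under interval moves satisfies (10).*

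*Proof.* See Appendix C. ∎

This result assumes nothing about the region lengths or the sizes of the changes. Its proof uses only (8) and the triangle inequality, so it applies to any loss and metric satisfying (8).

A single move cannot isolate a short piece inside a long segment. It can only refit an interval that contains the piece. The next lemma bounds the gain of such a refit despite the rank constraint.

**Lemma 3 (Gain from Refitting).** *Let the interval $I$ meet at most three regions, let $J=I\cap T_q\ne\emptyset$, and let $g\ge\lambda$. If $e(I\setminus J,\phi)\le g$ and $L(I,\phi)\le\min_\psi L(I,\psi)+g$, then*

$$
|J|^2\rho^2(\theta_q,\phi)\lesssim D^2|I|\,g .
$$

*Proof.* See Appendix D. ∎

**Proposition 3 (Single Moves).** *If $\kappa^2\Delta^2>cD^2N(\eta+\lambda)$ for a sufficiently large $c$, then every segmentation that is $\eta$-stable under single moves satisfies (10).*

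*Proof.* See Appendix E. ∎

### D. Convergence and Optimality

**Theorem 1 (Optimality).** *There is a constant $c$, depending only on $B$, with the following property. Suppose that single moves are used and*

$$
\kappa^2\Delta^2\ge cD^2N(\Lambda+\eta), \tag{11}
$$

*or that interval moves are used and*

$$
\kappa_k^2\Delta_k\ge c(\Lambda+\eta)\quad\text{for all }1\le k<K. \tag{12}
$$

1. *With probability at least $1-\delta$, every $\eta$-stable segmentation satisfies, for all $k$,*
$$
|\tau_k-t_k|\lesssim\frac{\Lambda+\eta}{\kappa_k^2},\qquad\rho^2(\phi_k,\theta_k)\lesssim\frac{\Lambda+\eta}{|T_k|}. \tag{13}
$$
2. *For each $1\le k<K$ and $\xi>0$, with probability at least $1-\delta-2\exp(-\xi)$, every $\eta$-stable segmentation satisfies*
$$
|\tau_k-t_k|\lesssim\frac{\eta+(d+1)(D+\xi)}{\kappa_k^2}. \tag{14}
$$

*Proof.* See Appendix F. ∎

The theorem covers the output of Algorithm 1 from every initialization, including one that depends on the data. The bound (14) involves neither $N$ nor $K$. If in addition $\kappa^2$ exceeds a large multiple of $\Lambda+\eta$, then (13) forces $\boldsymbol\tau=\mathbf t$. In that case the true segmentation is the only local optimum of the observed likelihood, and hence its global optimum.

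**Corollary 1 (Proxy Cost).** *Under the proxy cost, with $\eta=0$ or $\eta$ sufficiently small, Algorithm 1 with either type of move ends at $\mathbf t$ from every initialization, provided only that $\theta_k\ne\theta_{k+1}$ for all $k$.*

*Proof.* See Appendix F. ∎

This removes from [1, Theorem 1] the restrictions $d_k=0$ and $s_k=s$, as well as the linear independence of the means.

**Theorem 2 (Complexity).** *Use interval moves with $\eta=(d+1)D$, and let $R=\max_{j,k}\rho(\theta_j,\theta_k)$. On $\mathcal E$, Algorithm 1 stops after*

$$
O\big(K\log(N(1+R)/\delta)\big)
$$

*iterations from every initialization. An iteration needs $O(N)$ segment fits and $O(ND^3+K\log K)$ operations.*

*Proof.* See Appendix G. ∎

This choice of $\eta$ changes (12)–(14) only by constant factors.

## V. Sharpness of the Conditions

In this section $D$ and $B$ are fixed, $\delta=1/N$, and $\eta\le(d+1)D$. Conditions (11) and (12) then read $\kappa^2\Delta^2\gtrsim N\log N$ and $\kappa_k^2\Delta_k\gtrsim\log N$.

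### A. Limits for Any Estimator

For one change in a scalar mean with unit noise, every estimator has worst-case expected error of order at least $1/\kappa^2$ [4, Lemma 2]. This is the scale in (14).

Condition (12) matches the threshold of [4, Lemma 1], and a standard argument shows that knowing $K$ does not remove this threshold. Take $K=3$, identity covariances, and equal outer regions. A middle region of length $\Delta$ can occupy about $N/\Delta$ disjoint positions, and the resulting laws have pairwise Kullback–Leibler divergence $\kappa^2\Delta$. By Fano's inequality, identifying the position requires $\kappa^2\Delta\gtrsim\log(N/\Delta)$. Thus (12) has the optimal order whenever $\Delta\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

### B. Limits for Single Moves

**Theorem 3 (Spurious Fixed Points).** *Let $K=3$, $d=0$, $B=1$, and let $4$ divide $N$. Take $t_1=N/2$ and $t_2=N/2+\Delta$ with $\Delta\le N/4$. Let $\boldsymbol\mu_1=\boldsymbol\mu_3=\mathbf 0$ and $\|\boldsymbol\mu_2\|=\kappa$. If*

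$$
\kappa^2\Delta^2\le\tfrac1{10}N\log N,
$$

*then, with probability tending to one as $N\to\infty$, some segmentation with $\tau_1<\tau_2<N/4$ is $0$-stable under single moves.*

*Proof.* See Appendix H. ∎

Linear independence does not prevent this failure. For $D\ge3$, perturbations of size $o(N^{-1/2})$ make the means independent and change the law of the data by $o(1)$ in total variation.

For fixed $\kappa$, a guarantee for all initializations therefore needs region lengths of order $\sqrt{N\log N}$ with single moves, and only of order $\log N$ with interval moves.

## VI. Conclusion

Merge-and-split is accurate on the observed likelihood of the general subspace model, from any initialization, under a condition of sharp order in $N$, $\Delta$, and $\kappa$. Inserting the endpoints of an interval reduces this condition to the information-theoretic order. For fixed $K$ and $D$ and bounded features, the running time is then nearly linear in $N$.

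The analysis assumes independent samples and known $K$, $d$, and $B$. The constants are large and have not been optimized, and the factor $D^2$ in (11) is not claimed to be sharp. Theorem 3 concerns the worst initialization, and the alternating variant [1, Algorithm 2] is not analyzed.

## Appendix A: Proof of Lemma 1 and Proposition 1

### 1. Proof of Lemma 1

Suppose that independent variables $X_i$ satisfy $\log\mathbb E\exp(sX_i)\le as^2$ for some $s>0$. Ville's inequality for nonnegative supermartingales gives

$$
\mathbb P\Big\{\exists n:\ \sum_{i\le n}X_i>asn+y/s\Big\}\le\exp(-y).
$$

Put $w_0=w/\sqrt{d+1}$ and $y=\xi+4D$. Let $\mathbf u$ range over a $1/4$-net of the unit sphere with at most $9^D$ points. Apply the inequality, with both signs, to

- $\mathbf u^{\mathrm T}\mathbf z_i$, with $a=B/2$ and $s=w_0$;
- the centered $(\mathbf u^{\mathrm T}\mathbf z_i)^2$, with $a=2B^2$ and $s=\min\{w_0,1/(4B)\}$;
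- the centered $\|\mathbf z_i\|^2$, with $a=2B^2D$ and $s=\min\{w_0/\sqrt D,1/(4B)\}$.

The total failure probability is at most $(4\cdot9^D+2)\exp(-y)\le\exp(-\xi)$. Maxima over the net control the Euclidean and operator norms within a factor $2$. With $b_n=nw_0+y/w_0$, we obtain

$$
\|\mathbf Z_{I_n}\|\lesssim b_n,\qquad\|\mathbf Q_{I_n}\|_{\mathrm{op}}\lesssim b_n+y,\qquad|\operatorname{tr}\mathbf Q_{I_n}|\lesssim\sqrt D\,b_n+y.
$$

Every $\mathbf H\in\mathcal H$ can be written as $\alpha\mathbf I+\mathbf M$ with $\operatorname{rank}\mathbf M\le4d$ and $|\alpha|\le\min\{1,\sqrt{2/D}\,\|\mathbf H\|_F\}$. If $4d\ge D$, take $\alpha=0$. Otherwise take the eigenvalue of $\mathbf H$ that has multiplicity at least $D-2d>D/2$.

The nuclear norm of $\mathbf M$ is at most $\min\{8d,6\sqrt d\,\|\mathbf H\|_F\}$. Therefore

$$
|\langle\mathbf H,\mathbf Q_{I_n}\rangle|\lesssim\sqrt{d+1}\,\|\mathbf H\|_F\,b_n+(d+1)y.
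$$

Since $\sqrt{d+1}\,b_n=nw+(d+1)y/w$, this proves (6).

### 2. Proof of Proposition 1

Apply Lemma 1 to each of the at most $N^2$ pure intervals $I$, with $\xi=\log(N^2/\delta)$ and $w=\sqrt{Y/|I|}$. A union bound gives (7) with some $\zeta\lesssim\Lambda$ in place of $\lambda$.

Write $\rho=\rho(\theta_k,\phi)$. The last two terms of (4) contribute to $L(I,\phi)$ at most

$$
4B^2\big(\sqrt5\,\rho\sqrt{|I|\zeta}+\zeta\big)\le|I|\rho^2+24B^4\zeta
$$

in absolute value. Together with (5), this proves (8) for $\lambda=24B^4\zeta$.

## Appendix B: Proof of Lemma 2

Let $O=O_{k-1}$ if $\tau_{k-1}<t_{k-1}$, and let $O=\emptyset$ otherwise. Since $k-1$ is settled, $S_k=O\cup P$ with $O\subseteq T_{k-1}$ and $\emptyset\ne P\subseteq T_k$. In particular, $\tau_k>t_{k-1}$.

*Step 1: property (b).* Transfer $O$ to the preceding segment, and label $P$ by $\theta_k$. Rigidity, (8), and (c) at index $k-1$ give

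$$
L(S_k,\phi_k)\le\eta+h+\lambda\le2h.
$$

Hence $e(S_k,\phi_k)\le2h+2\lambda\le4h$, and $S_k$ is light. If $O$ is empty, (b) follows. Otherwise the triangle inequality gives

$$
\min\{|O|,|P|\}\,\kappa_{k-1}^2\le2e(S_k,\phi_k)\le8h.
$$

If $|P|\le|O|$, merge the light segments $S_{k-1}$ and $S_k$ with label $\theta_{k-1}$. Their new loss is at most $16Ah+3\lambda$, and their old loss is at least $-4\lambda$. This merge is cheap.

If $|P|>|O|$, then $e(S_k,\theta_k)=|O|\kappa_{k-1}^2\le8h$, which is (b). This finishes the proof when $\tau_k=t_k$. Assume from now on that (b) holds and $\tau_k<t_k$, so that $S_{k+1}$ exists.

*Step 2: property (a).* Suppose that $\tau_{k+1}\le t_k$. Then $S_{k+1}\subseteq T_k$, and relabeling it by $\theta_k$ shows that $e(S_{k+1},\phi_{k+1})\le\eta+\lambda$. Thus $S_{k+1}$ is light. Merging $S_k$ and $S_{k+1}$ with label $\theta_k$ raises the loss by at most $8Ah+5\lambda$, so this merge is cheap. We may therefore assume (a).

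*Step 3: property (c).* Move $\tau_k$ to $t_k$, and label $S_k\cup O_k$ by $\theta_k$. Rigidity gives

$$
L(S_k,\phi_k)+L(O_k,\phi_{k+1})\le\eta+L(S_k,\theta_k).
$$

By (8), it follows that

$$
|O_k|\,\rho^2(\theta_k,\phi_{k+1})\le\eta+8Ah+5\lambda\le13Ah.
$$

If $|S_k|<24A|O_k|$, then

$$
e(S_k,\phi_{k+1})\le2e(S_k,\theta_k)+2|S_k|\rho^2(\theta_k,\phi_{k+1})\le640A^2h.
$$

Merging $S_k$ and $S_{k+1}$ with label $\phi_{k+1}$ raises the loss by at most $640A^3h+4\lambda\le c_0h$. Only the light segment $S_k$ is relabeled, so this merge is cheap.

If $|S_k|\ge24A|O_k|$, use

$$
|S_k|\rho^2(\theta_k,\phi_k)\le2e(S_k,\theta_k)+2e(S_k,\phi_k)\le24h
$$

to get $A\,e(O_k,\phi_k)\le h$. Finally, move $\tau_k$ to $t_k$ with all labels kept. Rigidity gives $L(O_k,\phi_{k+1})\le\eta+h+\lambda$, so $e(O_k,\phi_{k+1})\le3h$. Thus $k$ is settled.

## Appendix C: Proof of Proposition 2

Let $(a,b]\in\mathcal G$, and let $\boldsymbol\tau'$ have at most $K$ segments and boundaries in $\boldsymbol\tau\cup\{a,b\}$. Adding boundaries of $\boldsymbol\tau$ completes it to $K$ segments without increasing its cost. Stability therefore implies

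$$
F(\boldsymbol\tau')\ge F(\boldsymbol\tau)-\eta. \tag{15}
$$

Let $f$ be $\boldsymbol\tau$ with its fitted labels. Put $h=\eta+\lambda$ and $h'=(1+c_0)h$. By (15), $f$ is $\eta$-rigid, and any $f'$ obtained from $f$ by a cheap merge is $(\eta+c_0h)$-rigid. So (9) applies to $f$ with parameter $h$, and to $f'$ with parameter $h'$.

Fix a piece $J=S_m\cap T_q$ and write $\phi=\phi_m$. We may assume $e(J,\phi)>4h'$, since otherwise (10) holds. A segment with label $\phi$ that contains $J$ is then not light, so no cheap merge changes its label.

We may also assume $m\ge q$, by reversing time if necessary. The properties of $\mathcal G$ used below are preserved by reversal.

### 1. Releasing Boundaries

Consider a piece $J'$ of a segment $S$ with label $\phi$, and let $O$ be the part of $S$ to its left. Call the left end of $J'$ *free* if $O$ is empty, or if $O$ is pure and the preceding segment has a label $\phi^-$ with

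$$
A\,e(O,\phi^-)\le h',\qquad e(O,\phi)\le3h'.
$$

Free right ends are defined symmetrically. By (a) and (c), if $J'$ is the intersection of the $q$th segment with $T_q$ and $q-1$ is settled, then the left end of $J'$ is free.

*Claim.* For some $r\in\{0,1,2\}$, there is a labeled segmentation $f''$, obtained from $f$ by $r$ merges, such that

- $L(f'')\le L(f)+2c_0h'$;
- the piece $J'$ of $f''$ that contains $J$ has label $\phi$ and at least $2-r$ free ends.

*Case $m=q$.* Apply (9) at index $m-1$. Either the left end of $J$ is free, or a cheap merge deletes one of $\tau_1,\dots,\tau_{m-1}$. The mirror statement holds on the right. A left merge changes labels only to the left of $S_m$, and a right merge only to its right. They can thus be performed together, their costs add, and neither affects freeness at the opposite end. The claim follows.

*Case $m>q$.* Here $\tau_q\le\tau_{m-1}<t_q$. If $q$ were settled, (a) would give $m=q+1$ and $J=O_q$, and (c) would give $e(J,\phi)\le3h$. This is a contradiction. By (9), a cheap merge deletes one of $\tau_1,\dots,\tau_q$.

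In the resulting $f'$, the set $J$ lies in segment number $m-1\ge q$. If $m-1>q$, the same argument gives a second cheap merge. If $m-1=q$, then (9) at index $q-1$ gives a second cheap merge or a free left end. This proves the claim.

### 2. Isolating the Piece

Write $J'=(u,v]$, let $S=(s,s']$ be its segment in $f''$, and put $E=e(J',\phi)\ge e(J,\phi)$.

Let $2^l$ be the largest power of two not exceeding $\max\{1,|J'|/p\}$. Round $u$ and $v$ down and up to multiples of $2^l$, truncating at $N$. Call the results $u^-,u^+,v^-,v^+$. Each rounding moves a point by at most $2^l-1\le|J'|/p$. Since $|J'|<2p\cdot2^l$, all four intervals $(u^\pm,v^\pm]$ belong to $\mathcal G$.

Modify $f''$ as follows.

- If the left end is not free, insert the boundary $a=u^+$. The samples in $(s,a]$ keep the label $\phi$.
- If the left end is free, move the boundary $s$ to $a=\max\{s,u^-\}$. The samples in $(s,a]$ receive the label $\phi^-$.
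- Define $b$ symmetrically at the right end, and label $(a,b]$ by $\theta_q$.

At most $r$ boundaries are added, so (15) applies to the result.

On the pure interval $J'\cap(a,b]$, the loss falls by at least $(1-2/p)E-\lambda$. On the overhang $O$ at a free left end, the old loss is at least $-\lambda$. The new loss is the sum of

$$
L((s,a],\phi^-)\le h'+\lambda
$$

and

$$
L((a,u],\theta_q)\le A\big(2e(O,\phi)+2E/p\big)+\lambda.
$$

So each free end raises the loss by at most $10Ah'+2AE/p$. Combining these bounds with (15) gives

$$
-\eta\le2c_0h'+20Ah'+\lambda-\Big(1-\frac{2+4A}{p}\Big)E.
$$

Since $p\ge12A$, the factor in parentheses is at least $1/2$. Hence $E\le(4c_0+42A)h'\le6c_0^2h$, which proves (10).

## Appendix D: Proof of Lemma 3

### 1. A Slope Bound on $\mathcal M$

**Lemma 4.** *Let $\mathbf X,\mathbf W\in\mathcal M$ and $s\ge0$. Suppose that*

$$
\langle\mathbf X^{-1}(\mathbf W-\mathbf X)\mathbf X^{-1},\mathbf V\rangle\le s\|\mathbf V\|_F
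$$

*for the initial velocity $\mathbf V$ of every smooth curve in $\mathcal M$ starting at $\mathbf X$. Then $\|\mathbf W-\mathbf X\|_F\le10B^4Ds$.*

*Proof.* Choose an orthonormal basis in which $\mathbf X=\operatorname{diag}(\mathbf a)$ and the compression of $\mathbf W$ to each eigenspace of $\mathbf X$ is diagonal. The off-diagonal part $\mathbf W^\circ$ then vanishes wherever $a_i=a_j$.

Define a skew-symmetric matrix by $\Omega_{ij}=W_{ij}/(a_j-a_i)$ when $a_i\ne a_j$, and by zero otherwise. The curve $\exp(u\boldsymbol\Omega)\mathbf X\exp(-u\boldsymbol\Omega)$ stays in $\mathcal M$ and has velocity $\mathbf W^\circ$. The hypothesis gives $\|\mathbf W^\circ\|_F\le B^2s$.

By the Hoffman–Wielandt inequality, some ordering $\boldsymbol\sigma$ of the eigenvalues of $\mathbf W$ is within Euclidean distance $\|\mathbf W^\circ\|_F$ of the diagonal of $\mathbf W$. Put $\mathbf y=\boldsymbol\sigma-\mathbf a$ and $s'=2B^4s$. Then $\|\mathbf W-\mathbf X\|_F\le\|\mathbf y\|+s'$.

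Call $\mathbf v$ feasible if $\operatorname{diag}(\mathbf a+u\mathbf v)\in\mathcal M$ for all small $u\ge0$. For such $\mathbf v$,

$$
\sum_iy_iv_i/a_i^2\le2B^2s\|\mathbf v\|.
$$

For each direction used below, the left side is at least $\|\mathbf v\|^2/B^2$, so that $\|\mathbf v\|\le s'$.

Let $P=\{i:a_i>\min\mathbf a\}$ and $P'=\{i:\sigma_i>\min\boldsymbol\sigma\}$. Both sets have at most $d$ elements. If $P\subseteq P'$, then $\mathbf y$ itself is feasible, and $\|\mathbf y\|\le s'$.

Otherwise pick $j\in P\setminus P'$. Two directions are feasible.

- The restriction $\mathbf y_P$ of $\mathbf y$ to $P$. This gives $\|\mathbf y_P\|\le s'$.
- The vector that is zero on $P$ and equals the average of $\mathbf y$ over $P^c$ elsewhere. This gives $|\sum_{i\notin P}y_i|\le\sqrt D\,s'$.

For $i\notin P$, we have $\sigma_i\ge\sigma_j$ and $a_i<a_j$, so $y_i\ge y_j\ge-s'$. Therefore $\sum_{i\notin P}|y_i|\le\sqrt D\,s'+2Ds'$. In both cases $\|\mathbf y\|\le4Ds'$, and the lemma follows. ∎

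### 2. Refitting the Mean

Write $\phi=(\boldsymbol\nu,\mathbf C)$ and $n=|I|$. For each nonempty $I_j=I\cap T_j$, put $\mathbf m_j=\boldsymbol\mu_j-\boldsymbol\nu$. Letting $\|\mathbf v\|\to\infty$ in (7) gives $\|\mathbf Z_{I_j}\|\le\sqrt{|I_j|g}$.

Optimizing $\boldsymbol\nu$ with $\mathbf C$ fixed lowers $L(I,\phi)$ by at least

$$
\frac1n\Big\|\sum_j\big(|I_j|\mathbf m_j+\mathbf Z_{I_j}\big)\Big\|^2,
$$

and this gain is at most $g$. By Cauchy–Schwarz, $\sum_{j\ne q}|I_j|\|\mathbf m_j\|\le\sqrt{ng}$. Hence

$$
|J|\,\|\mathbf m_q\|\le5\sqrt{ng}. \tag{16}
$$

If $\|\mathbf m_q\|>1$, then $\|\mathbf C-\mathbf C_q\|_F^2\le B^2D\|\mathbf m_q\|^2$, and (16) proves Lemma 3. Assume now that $\|\mathbf m_q\|\le1$.

### 3. Refitting the Covariance

Let $\mathbf X$ minimize $|J|G_q(\mathbf X)+3n\|\mathbf X-\mathbf C\|_F^2$ over $\mathcal M$, and put $r=\|\mathbf X-\mathbf C\|_F$. We have

$$
\nabla G_j(\mathbf X)=\mathbf X^{-1}(\mathbf X-\mathbf C_j)\mathbf X^{-1}.
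$$

First-order optimality thus gives the hypothesis of Lemma 4 with $\mathbf W=\mathbf C_q$ and $s=6nr/|J|$. Consequently,

$$
|J|\,\|\mathbf C-\mathbf C_q\|_F\lesssim Dnr. \tag{17}
$$

To bound $r$, replace $\mathbf C$ by $\mathbf X$ in (4) and sum over the pieces. The matrix $\mathbf H=\mathbf X^{-1}-\mathbf C^{-1}$ has $\|\mathbf H\|_F\le r$ and $\|\mathbf H\|_{\mathrm{op}}\le\min\{1,r\}$. The terms change as follows.

- The term $|J|G_q$ falls by at least $3nr^2$, by the choice of $\mathbf X$.
- By the gradient formula, the other $G_j$ terms rise by at most $\sum_{j\ne q}|I_j|\,r(\|\mathbf C-\mathbf C_j\|_F+r)\le r\sqrt{ng}+nr^2$.
- The terms $|I_j|\mathbf m_j^{\mathrm T}\mathbf H\mathbf m_j$ total at most $g+5r\sqrt{ng}$, using (16) for $j=q$.
- The terms $2\mathbf m_j^{\mathrm T}\mathbf H\mathbf Z_{I_j}$ total at most $4g+2r\sqrt{ng}$.
- By (7), the terms $\langle\mathbf H,\mathbf Q_{I_j}\rangle$ total at most $3r\sqrt{ng}+3g$.

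By assumption, the total change is at least $-g$. Hence $2nr^2\le11r\sqrt{ng}+9g$, which gives $nr^2\lesssim g$. Together with (16) and (17), this proves Lemma 3.

## Appendix E: Proof of Proposition 3

Let $f$ be $\boldsymbol\tau$ with its fitted labels, and put $h=\eta+\lambda$. Stability implies that $f$ is $\eta$-rigid.

### 1. No Cheap Merge Exists

Suppose that a cheap merge produces $f'$. Relabeling an initial part $I$ of a segment of $f'$ requires at most one new boundary. If that segment has label $\phi$, stability gives

$$
L(I,\phi)\le\min_\psi L(I,\psi)+(1+c_0)h. \tag{18}
$$

There are $K-1$ open intervals between the midpoints $(t_{j-1}+t_j)/2$ of consecutive regions, and $f'$ has only $K-2$ interior boundaries. So some segment of $f'$ contains two adjacent pieces, each of length at least $\Delta/2$.

Let $\phi$ be its label. Let $J_1,J_2,\dots$ be all its pieces from left to right, with true features $\vartheta_1,\vartheta_2,\dots$. Interior pieces are whole regions. Hence $|J_2|\ge\Delta/2$, and if $|J_1|<\Delta/2$, then $J_3$ exists and $|J_3|\ge\Delta/2$. Applying (18) to $J_1$ gives $e(J_1,\phi)\lesssim h$.

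*Case $|J_1|\ge\Delta/(8A)$.* Then $\rho^2(\vartheta_1,\phi)\lesssim h/\Delta$. Lemma 3 on $J_1\cup J_2$ gives $\rho^2(\vartheta_2,\phi)\lesssim D^2Nh/\Delta^2$.

*Case $|J_1|<\Delta/(8A)$.* Apply (18) to $J_1\cup J_2$ with $\psi=\vartheta_2$. By (8) and the triangle inequality,

$$
e(J_2,\phi)\le O(h)+A\,e(J_1,\vartheta_2)\le O(h)+\frac{2A|J_1|}{|J_2|}\,e(J_2,\phi).
$$

The last coefficient is at most $1/2$. Thus $e(J_2,\phi)\lesssim h$ and $\rho^2(\vartheta_2,\phi)\lesssim h/\Delta$. Lemma 3 on $J_1\cup J_2\cup J_3$ gives $\rho^2(\vartheta_3,\phi)\lesssim D^2Nh/\Delta^2$.

In both cases two consecutive features are close to $\phi$, so $\kappa^2\lesssim D^2Nh/\Delta^2$. This contradicts the hypothesis when $c$ is large.

### 2. The Overhangs Are Short

By (9), every index is settled, in both directions of time. Suppose that $\tau_k<t_k$.

If $\tau_{k+1}\le t_{k+1}$, Lemma 2 at index $k+1$ gives $|O_k|\kappa_k^2=e(S_{k+1},\theta_{k+1})\le8h$.

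Otherwise $S_{k+1}=O_k\cup T_{k+1}\cup O'$. By the mirror images of (a) and (c), $O'$ is pure and $e(O',\phi_{k+1})\le3h$. Move $\tau_k$ to $t_k$, keep the label $\phi_k$, and refit $I=T_{k+1}\cup O'$. Rigidity and (c) give

$$
L(I,\phi_{k+1})-\min_\psi L(I,\psi)\le\eta+h+2\lambda\le3h.
$$

Lemma 3 and the hypothesis now imply $\rho(\theta_{k+1},\phi_{k+1})\le\kappa/2$. Hence $\rho(\theta_k,\phi_{k+1})\ge\kappa_k/2$, and (c) yields $|O_k|\kappa_k^2\le12h$.

By symmetry, $|\tau_k-t_k|\kappa_k^2\le12h$ for every $k$. By (a) and its mirror image, $S_k\subseteq T_{k-1}\cup T_k\cup T_{k+1}$, so $e(S_k,\theta_k)\le24h$. Since $\phi_k$ is the fitted label,

$$
e(S_k,\phi_k)\le L(S_k,\theta_k)+3\lambda\le24Ah+6\lambda\le c_1h.
$$

This proves (10).

## Appendix F: Proof of Theorem 1 and Corollary 1

### 1. Proof of (13)

Work on $\mathcal E$ and put $E=c_1(\eta+\lambda)$. By Proposition 2 or 3, every piece has error at most $E$. Condition (11) implies (12), because $\Delta\le N$. For large $c$, we thus have $\kappa_k^2\Delta_k>128B^2E$ for all $k$.

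Let $r_k$ be the distance from $t_k$ to $\{\tau_0,\dots,\tau_K\}$, and put $r=\min\{r_k,\Delta_k\}$. If $r>0$, the interval $(t_k-r,t_k+r]$ lies in one segment, say with label $\phi$. Then

$$
r\kappa_k^2\le2r\rho^2(\theta_k,\phi)+2r\rho^2(\theta_{k+1},\phi)\le4E.
$$

It follows that $r_k\le4E/\kappa_k^2<\Delta_k/32$.

The $K-1$ open windows of radius $\Delta_k/2$ around the $t_k$ are disjoint and exclude $0$ and $N$. Each contains a boundary, so the $k$th contains exactly $\tau_k$. Therefore

$$
|\tau_k-t_k|\le4E/\kappa_k^2. \tag{19}
$$

In particular $|S_k\cap T_k|\ge|T_k|/2$, which gives $\rho^2(\phi_k,\theta_k)\le2E/|T_k|$. This proves (13).

### 2. Proof of (14)

The last bound shows that $\rho(\phi_k,\theta_k)$ and $\rho(\phi_{k+1},\theta_{k+1})$ are at most $\kappa_k/(8B)$.

Apply Lemma 1 with $w=\varepsilon\kappa_k$ to the pure intervals $(t_k-n,t_k]$, and again to the pure intervals $(t_k,t_k+n]$. Here $\varepsilon$ is a small constant. These two events do not depend on $\boldsymbol\tau$, and together they fail with probability at most $2\exp(-\xi)$.

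Suppose that $O=(\tau_k,t_k]$ is nonempty. Moving $\tau_k$ to $t_k$ is a single move, so

$$
L(O,\phi_{k+1})-L(O,\phi_k)\le\eta.
$$

By (5), the noise-free part of the left side is at least

$$
|O|\kappa_k^2\big(2(7/8)^2-1/16\big)\ge|O|\kappa_k^2.
$$

Both labels are within $2\kappa_k$ of $\theta_k$. By (4) and (6), the noise part is therefore $O(\varepsilon|O|\kappa_k^2+Y/\varepsilon)$ in absolute value. For small $\varepsilon$, we obtain $|O|\kappa_k^2\lesssim\eta+Y$. The case $\tau_k>t_k$ is symmetric.

### 3. Proof of Corollary 1

For the proxy cost, $\lambda=0$. If $\eta$ is zero or sufficiently small, the hypothesis of Proposition 3 and the inequalities $\kappa_k^2\Delta_k>128B^2E$ hold because $\kappa>0$. The right side of (19) is then less than one, so $\boldsymbol\tau=\mathbf t$.

## Appendix G: Proof of Theorem 2

*Number of iterations.* For any $\boldsymbol\tau$, let $g\ge0$ be the largest decrease of $F$ under an interval move. Then $\boldsymbol\tau$ is $g$-stable. There are fewer than $2K$ pieces, so Proposition 2 and (8) give

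$$
-2K\lambda\le F(\boldsymbol\tau)\le c_2K(g+\lambda),\qquad c_2=4Ac_1.
$$

Put $\Psi=F-c_2K\lambda$. An iteration replaces $\Psi$ by $\Psi-g\le(1-1/(c_2K))\Psi$. Labeling all segments by $\theta_1$ shows that initially $\Psi\le ANR^2$. Hence $\Psi\le1$ after $\lceil c_2K\log(1+ANR^2)\rceil$ iterations.

Every further iteration lowers $\Psi$ by more than $\eta\ge1$, and always $\Psi\ge-(c_2+2)K\lambda$. So at most $1+(c_2+2)K\lambda/\eta$ iterations remain. Since $\lambda/\eta\lesssim\log(N/\delta)$, the stated bound follows.

*Cost of an iteration.* For each $(a,b]\in\mathcal G$, we need the cheapest deletion of the at most two surplus points of $\boldsymbol\tau\cup\{a,b\}$. The price of deleting one point, or two consecutive points, requires $O(1)$ fits. The prices of two nonconsecutive deletions add.

Compute and sort the single and consecutive-pair prices for $\boldsymbol\tau$ once per iteration. Inserting $a$ and $b$ changes only $O(1)$ of them. A cheapest nonconsecutive pair can be found among the four cheapest single deletions, because a chosen point excludes at most three points. Thus each of the $O(N)$ candidates takes $O(1)$ fits and comparisons.

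## Appendix H: Proof of Theorem 3

In this setting $F$ equals a constant minus $4W$, where

$$
W(\boldsymbol\tau)=\sum_{k=1}^3\frac1{|S_k|}\Big\|\sum_{i\in S_k}\mathbf x_i\Big\|^2.
$$

The following two events have probability tending to one.

1. Some $i$ with $2\le i<N/4$ has $\|\mathbf x_i\|^2>\log N$. Indeed, these samples are independent, and each exceeds the level with probability of order at least $(N\log N)^{-1/2}$.
2. Every interval $I=(a,b]$ with $a=0$, or $b=N$, or $a\le N/4\le b$ satisfies
$$
\Big\|\sum_{j\in I}\mathbf z_j\Big\|\le0.05\sqrt{|I|\log N}.
$$
To see this, apply the law of the iterated logarithm to the partial sums running forward from $0$, backward from $N$, and in both directions from $N/4$. Their normalized maxima are of order $\sqrt{\log\log N}$ in probability.

Work on both events, and consider any $\boldsymbol\tau$ with $\tau_1<N/4\le\tau_2$. The second event covers all three of its segments. The segment $S_1$ misses $T_2$. If $S_2$ or $S_3$ meets $T_2$, that segment has length at least $N/4$. Hence

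$$
W(\boldsymbol\tau)\le0.05^2\log N+2\Big(\frac{2\kappa\Delta}{\sqrt N}+0.05\sqrt{\log N}\Big)^2<\log N. \tag{20}
$$

Start Algorithm 1 at $(\tau_1,\tau_2)=(i-1,i)$, with single moves and $\eta=0$. Initially $W>\log N$, and $W$ increases at every iteration.

A single move keeps one of the two boundaries. To leave the set $\{\tau_2<N/4\}$, the search would therefore have to enter $\{\tau_1<N/4\le\tau_2\}$, which (20) forbids. It thus stops at a $0$-stable segmentation with $\tau_2<N/4$.
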